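# On the scanning of multivariate grouped data: when partial sums give goodness-of-fit tests, and the price of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts on a fine multidimensional grid can be tested by cumulating their residuals along one increasing family of sets and taking the largest partial sum. This article asks which families make the procedure a goodness-of-fit test, and how much data the best of them need.

In dimension $d\ge2$, nested rectangles, half-spaces, balls and sublevel sets of Lipschitz functions all fail: each has no limiting power against an infinite-dimensional space of contiguous alternatives. Convexity, however, is not the obstacle. In the sense of Baire category, most increasing families of convex sets detect every alternative.

The main result gives the exact price of convexity. To detect all departures of spatial frequency at most $L$, the best family needs a sample size of order $L^{2d}$, and the best convex family one of order $L^{2d+1}$. Optimal convex families are constructed from Hadamard matrices.

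## 1. Introduction

Kolmogorov's test cumulates the differences between data and model from left to right. It therefore relies on the order of the real line, and an image or a data cube comes with no such order. Khmaladze (1988, 1993) supplied one through a *scanning family*, an increasing family of sets $A_t$ that gradually fills the sample space. In that work, the family serves to construct an innovation process which retains a multivariate index.

***Scanning in the analysis of grouped data.*** Algeri and Khmaladze (2024) study Poisson counts in many bins, with a bounded expected count per bin. Extending Khmaladze (1984) to estimated parameters, they show that no single divisible statistic has power against all converging contiguous alternatives. Their remedy is the Kolmogorov–Smirnov statistic of the partial sums over a scanning family, for example a family of hyperrectangles. They argue that the shift of this process can vanish only under an "exotic" alignment of the alternative and the statistic.

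For intervals on the line, which cover all their numerical examples, the remedy works. In higher dimensions, the family now has a new task: the integrals over a *one-parameter* collection of sets must determine a function of $d$ variables. A space-filling curve achieves this, but its sets are ragged. Can convex sets do it too, and at what cost?

***The answer.*** Section 3 shows that none of the usual families is adequate, whereas a generic convex family is. Sections 4 and 5 determine the cost. Let $R(L)$ be the sample size, in Pitman's sense, needed for a prescribed power against all directions $h$ with $\|h\|_2=1$ and $\|\nabla h\|_2\le L$. For large $L$:

| Scanning family | Order of $R(L)$ |
|---|---|
| best among all families | $L^{2d}$ |
| best among convex families | $L^{2d+1}$ |

The upper and lower bounds match, without logarithmic factors, in every dimension $d\ge2$ (Proposition 8).

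***Relation to earlier work.*** Omnibus tests are known to have little power outside a few directions (Milbrodt and Strasser, 1990; Janssen, 2000). Multivariate tests built on minimum-volume sets were studied by Polonik (1999). To our knowledge, the choice of the scanning family has not been treated as an extremal problem.

Two geometric results are close to ours. Katok's example (Milnor, 1997) is a foliation of the square by smooth curves, each meeting a fixed set of full measure at most once. Proposition 4 shows that this behaviour is typical of nested convex bodies. Nazarov's bound on the inradius of the convex hull of a curve (Ghomi and Wenk, 2024, Theorem 5.1) essentially contains the lower bound $L^{2d}$, and we adapt its proof. The new contribution is the pair of bounds for convex families.

### 1.1. A gradient across an image

***Example I.*** Suppose a constant background is tested on $[0,1]^2$ by cumulating the residuals over the squares $A_t=[0,\sqrt t]^2$. Let the true intensity be proportional to $1+\eta(x_1-x_2)$, with $0<\eta<1$. The bins centred in $A_t$ form a set that is symmetric about the diagonal. Hence their total counts have the same joint law as under the null, and so does the estimated background level. The power against this linear gradient equals the size of the test at every sample size.

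## 2. Modeling framework

Let $\mathcal X=[0,1]^d$, $d\ge2$, be divided into $K$ congruent cubes with centres $x_k$. The counts $\nu(x_k)$ are independent and Poisson, and their expected total $T$ satisfies $T/K\to c\in(0,\infty)$. Under the null, their means converge to a function $m(x)$, bounded above and away from zero. The model has $p$ parameters, estimated by maximum likelihood, and the gradient $\dot m$ in the parameters is square integrable.

The alternatives have means $m(1+h_T/\sqrt T)$, where $h_T$ converges in $L_2$ to an element of
$$\mathcal H=\Big\{h\in L_2(\mathcal X):\int h\,\dot m\,dx=0\Big\}.$$
The constraints remove the directions tangent to the model.

A divisible statistic is given by a function $g(x,z)$ such that $g(x,\nu)$ has mean zero and bounded variance when $\nu$ is Poisson with mean $m(x)$. Put
$$C(x)=E\big[g(x,\nu)(\nu-m(x))\big].$$
We assume that $C$ is Lipschitz and that $|C|$ is bounded away from zero. For Pearson's statistic, and for $g=(z-m)/m$, we have $C=1$.

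**Definition 1.** A *scan* $\mathcal A$ is an increasing family of Borel sets $A_t\subseteq\mathcal X$, $0\le t\le1$, with $A_0=\emptyset$, $A_1=\mathcal X$ and volume $|A_t|=t$. It is *convex* if every $A_t$ is closed and convex. We write
$$\tau(x)=\inf\{t:x\in A_t\},\qquad D_{\mathcal A}(f)=\sup_t\Big|\int_{A_t}f\,dx\Big|.$$

Indexing by volume does not affect a supremum over $t$. Since $\{\tau<t\}\subseteq A_t\subseteq\{\tau\le t\}$, the entry time $\tau$ is uniformly distributed under Lebesgue measure.

The test rejects for large values of $\sup_t|K^{-1/2}\sum_{x_k\in A_t}g(x_k,\nu(x_k))|$, evaluated at the estimated parameter. To describe its limit, let $W$ be the isonormal Gaussian process for the inner product $\langle g,g'\rangle=\int E[gg']\,dx$. Let $\Pi$ be the orthogonal projection onto the complement of the $p$ components of the score $\dot m(z-m)/m$. Under their regularity conditions, Algeri and Khmaladze (2024, Propositions 2, 4, 5 and Section 7.1) obtain the limit $B+S_h$ for the partial sums, where
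$$B(t)=W(\Pi g\mathbb 1_{A_t}),\qquad S_h(t)=\frac1{\sqrt c}\int_{A_t}Ch\,dx. \tag{1}$$
All our propositions on power concern this limit. At level $\alpha$, the limiting power is
$$\pi_{\mathcal A}(h)=P(\|B+S_h\|_\infty>q),\qquad\text{where } P(\|B\|_\infty>q)=\alpha.$$

**Definition 2.** A scan is *adequate* if $\pi_{\mathcal A}(h)>\alpha$ for all non-zero $h\in\mathcal H$. For a fixed target power $\pi_0\in(\alpha,1)$, its *cost at resolution $L$* is
$$R_{\mathcal A}(L)=\inf\{r^2:\ \pi_{\mathcal A}(rh)\ge\pi_0\text{ for all }h\in\mathcal H_L\},$$
where $\mathcal H_L=\{h\in\mathcal H:\|h\|_2=1,\ \|\nabla h\|_2\le L\}$ and $\inf\emptyset=\infty$.

Adequacy is Definition 4 of Algeri and Khmaladze (2024). The cost measures sample size, because a small relative departure $\eta h$ corresponds to $r^2=T\eta^2$.

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\alpha$, $\pi_0$, $g$ and the model, but never on the scan or the resolution. The first proposition reduces questions about power to geometry.

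**Proposition 1.**

(i) *$\pi_{\mathcal A}(h)=\alpha$ if $D_{\mathcal A}(Ch)=0$, and $\pi_{\mathcal A}(h)>\alpha$ otherwise.*

(ii) *Uniformly over scans,*
$$R_{\mathcal A}(L)\asymp\Big[\inf_{h\in\mathcal H_L}D_{\mathcal A}(Ch)\Big]^{-2}. \tag{2}$$

*Proof.* (i) Only the case $S_h\ne0$ needs proof. The function $k=c^{-1/2}h(x)(z-m(x))$ is orthogonal to the score, so $S_h(t)=E[B(t)W(k)]$. Hence $B=B'+\xi S_h/\|k\|$, with $\xi$ standard normal and independent of the centred Gaussian process $B'$.

Set $G(r)=P(\|B'+rS_h/\|k\|\|_\infty\le q)$. This function is even and vanishes at infinity. By Anderson's (1955) inequality, it is non-increasing in $|r|$. It is thus a mixture of indicators of bounded symmetric intervals, and these are not all degenerate because $EG(\xi)=1-\alpha$. Therefore $1-\pi_{\mathcal A}(h)=EG(\xi+\|k\|)<1-\alpha$.

(ii) Put $F(r)=P(\|B\|_\infty\le r)$ and $v=\|g\|^2$. The process $W(g\mathbb 1_{A_t})$ is a time-changed Brownian motion with total variance $v$. It is also the sum of $B$ and an independent process. By Anderson's inequality, $F\ge F_0$, where $F_0$ is the distribution function of the maximal modulus of Brownian motion on $[0,v]$. So $q$ is bounded uniformly over scans. As $\operatorname{Var}B(t)\le v$, the power exceeds $\pi_0$ once $\|S_h\|_\infty$ exceeds a constant.

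Next, split $[0,1]$ into $p+1$ intervals on which the increments of $g\mathbb 1_{A_t}$ have squared norm $v/(p+1)$. These increments are orthogonal, so $\Pi$ reduces the sum of their squared norms by at most $pv/(p+1)$. Some increment of $B$ therefore has variance at least $v/(p+1)^2$, which gives $q\ge q_0>0$ uniformly over scans.

Gaussian measures are log-concave (Borell, 1974), and hence so is $F$. Interpolating between $q/2$ and $q$, for $s=\|S_h\|_\infty\le q_0/2$ we obtain
$$1-\pi_{\mathcal A}(h)\ge F(q-s)\ge(1-\alpha)F_0(q_0/2)^{2s/q_0}.$$
Thus the power is below $\pi_0$ once $\|S_h\|_\infty$ is below a positive constant. The two bounds give (2). ∎

## 3. Scanning families and adequacy for goodness-of-fit

### 3.1. None of the usual scans is adequate

Adequacy turns out to depend on neither the model nor the statistic.

**Proposition 2.** *A scan is adequate if and only if there is a Borel map $\Gamma$ such that $\Gamma(\tau(x))=x$ for almost all $x$. Otherwise, the power equals $\alpha$ on an infinite-dimensional subspace of $\mathcal H$.*

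*Proof.* The space $\mathcal N=\{f\in L_2:D_{\mathcal A}(f)=0\}$ is the orthogonal complement of the functions of $\tau$. It is trivial exactly when every square integrable function is almost everywhere a function of $\tau$, that is, when $\Gamma$ exists. In that case Proposition 1 gives adequacy.

Suppose that $0\ne f\in\mathcal N$. Then $f\mathbb 1_{\{\tau\in I\}}\in\mathcal N$ for every interval $I$. Since $\tau$ has no atoms, infinitely many disjoint intervals give non-zero functions, so $\mathcal N$ is infinite-dimensional. As $\mathcal H$ has finite codimension, $\{h\in\mathcal H:Ch\in\mathcal N\}$ is infinite-dimensional too. ∎

**Proposition 3.** *A scan is not adequate if it consists of hyperrectangles $(-\infty,y_t]\cap\mathcal X$, or of sublevel sets of a function that is locally Lipschitz in the interior of $\mathcal X$.*

*Proof.* In both cases there are a set $E$ of positive volume and a locally Lipschitz function $\varphi$ such that, on $E$, $\tau$ is a function of $\varphi$ and $\nabla\varphi\ne0$. For sublevel sets, this holds because the defining function is not constant. For hyperrectangles, $\tau$ is the maximum of $d$ functions of one coordinate each, and one of them attains the maximum on a set of positive volume.

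If $\Gamma$ existed, $\varphi$ would be one-to-one on a subset $E'$ of full measure in $E$. Each level set of $\varphi$ would meet $E'$ in at most one point, which has zero $(d-1)$-dimensional measure. The coarea formula would then give $\int_{E'}|\nabla\varphi|=0$, a contradiction. ∎

So the failure in Example I cannot be repaired by moving the corner $y_t$ along a better path.

### 3.2. Most convex scans are adequate

Proposition 3 rules out the sublevel sets of every convex function. One might expect it to extend to all nested convex sets, but the opposite is true. Give the convex scans the metric $\sup_t|A_t\triangle A'_t|$. By Blaschke's selection theorem, this space is complete.

**Proposition 4.** *The adequate convex scans contain a dense $G_\delta$ subset of the space of convex scans.*

*Proof.* We first show that a convex body can be pared down by small cuts. Let $A\subseteq A'$ be convex bodies and let $\eta>0$. Let $\mathcal K$ consist of the bodies containing $A$ that can be obtained from $A'$ by successively cutting off finitely many caps of diameter at most $\eta$. We claim that
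$$\inf_{Q\in\mathcal K}|Q|=|A|. \tag{3}$$

Take a minimizing sequence $Q_n$ that converges in Hausdorff distance to a body $Q\supseteq A$, and suppose $Q\ne A$. A convex body is the closed convex hull of its exposed points (Straszewicz's theorem; see Schneider, 2014). So some linear function $\ell$ attains its maximum $a$ on $Q$ at a single point, which lies outside $A$.

For small $s>0$, the cap $Q\cap\{\ell\ge a-s\}$ misses $A$, has diameter less than $\eta$, and has volume $\omega>0$. For large $n$, the cap $Q_n\cap\{\ell\ge a-s\}$ has diameter less than $\eta$ and volume greater than $\omega/2$. Cutting it off gives a member of $\mathcal K$ with volume below the infimum. This proves (3).

Now let $\mathcal U_n$ be the set of convex scans for which there are times $0=t_0<\dots<t_J=1$ and points $w_j\in\mathcal X$ with
$$\sum_j\int_{A_{t_j}\setminus A_{t_{j-1}}}|x-w_j|\,dx<\frac1n. \tag{4}$$
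This set is open. To see that it is dense, take any convex scan and an integer $M$. Keep its sets for $t\le1/M$ and for $t=j/M$. Between $A_{j/M}$ and $A_{(j+1)/M}$, $j\ge1$, insert a chain of cuts given by (3) that removes all but volume $\eta$ of the difference. Fill each remaining gap $Q\subset Q'$ with the bodies $(1-s)Q+sQ'$, and index by volume.

The new scan is within $1/M$ of the old one. Its sum in (4) can be made at most $\eta+\sqrt d\,(1/M+M\eta)$. Taking $M$ large and then $\eta$ small proves density.

By Baire's theorem, $\bigcap_n\mathcal U_n$ is a dense $G_\delta$. For a scan in this set, the identity map is an $L_1$ limit of functions of $\tau$, so Proposition 2 applies. ∎

In particular, there is a quasi-convex function $\tau$ on the cube such that the law of the single number $\tau(X)$ determines the law of any absolutely continuous random vector $X$ in the cube.

## 4. On the alternatives that a scan can barely detect

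### 4.1. Balancing the shifts of many alternatives

We will combine many localized departures so that their shifts nearly cancel at all times. The tool is a version, for curves with Brownian-type increments, of Nazarov's argument in Ghomi and Wenk (2024). This use of Gaussian slabs also appears in Gluskin (1989).

**Proposition 5.** *Let $n\ge4$ and let $\gamma:[0,1]\to\mathbb R^n$ satisfy $\gamma(0)=0$ and*
$$|\gamma(t)-\gamma(s)|^2\le V(t)-V(s)\qquad(s<t),$$
*where $V$ is continuous and $V(0)=0$. Then every subspace of dimension at least $n/2$ contains a vector $a$ such that, with absolute constants,*
$$\max_i|a_i|\le2,\qquad|a|^2\gtrsim n,\qquad\sup_t|a\cdot\gamma(t)|\lesssim\sqrt{V(1)/n}.$$

*Proof.* Let $n_0=\lfloor n/4\rfloor$. For $k\ge0$, choose nested grids of times that divide the range of $V$ into $n_02^k$ equal parts. Within the given subspace, the vectors orthogonal to $\gamma(t)$ at all times of the grid $k=0$ form a space of dimension $n'\ge n/4$. Let $a$ be a standard Gaussian vector in that space.

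Consider the conditions $|a_i|\le2$ for all $i$, together with
$$|a\cdot\Delta|\le2k\sqrt{V(1)/(n_02^k)}$$
for each of the $n_02^k$ increments $\Delta$ of $\gamma$ on each grid $k\ge1$. By Šidák's (1967) inequality, the Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. So all the conditions hold with probability at least
$$(1-e^{-2})^n\prod_{k\ge1}(1-e^{-2k^2})^{n_02^k}\ge e^{-c_1n},$$
where $c_1$ is absolute.

On the other hand, $P(|a|\le\kappa\sqrt{n'})\le(\kappa\sqrt e)^{n'}$, which is less than $e^{-c_1n}$ for a small absolute $\kappa$. Hence some $a$ satisfies all the conditions and has $|a|^2\gtrsim n$.

Finally, $\gamma(t)$ is a value on the grid $k=0$ plus at most one increment from each later grid. The claim follows since $\sum_kk2^{-k/2}<\infty$. ∎

### 4.2. Every convex scan loses a factor $\sqrt L$ in the shift

The proof below has two main ingredients. Some waves integrate to zero over all half-spaces whose normals lie in a cone, as in limited-angle tomography (Quinto, 1993). In addition, the boundaries of a convex scan are on average close to their tangent planes. We obtain the latter fact from a symmetry argument akin to the calibrations for nonlocal perimeters of Cabré (2020). No smoothness of the scan is needed.

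**Proposition 6.** *There is a constant $M_0$ such that, for all large $L$ and every scan, some $h\in\mathcal H_L$ satisfies $\|h\|_\infty\le M_0$, $\|\nabla h\|_\infty\le L$ and*
$$D_{\mathcal A}(Ch)\lesssim L^{-d}.$$
*If the scan is convex, $h$ can be chosen so that $D_{\mathcal A}(Ch)\lesssim L^{-d-1/2}$.*

*Proof.* **Step 1: a cone of normals.** Let the scan be convex. If $\tau(x)=t>0$, then $x\in\partial A_t$. Indeed, by convexity and equality of volumes, $\bigcup_{s<t}A_s$ contains the interior of $A_t$, and $\bigcap_{s>t}A_s=A_t$ for $t<1$. Let $H_x\supseteq A_t$ be a supporting half-space at $x$, with outer unit normal $\mathbf n_x$.

The inradius of a convex body is at least its volume divided by its surface area. So $A_{1/2}$ contains a ball of radius $4r$, where $r=1/(16d)$; call its centre $w$. The cube $[2r,1-2r]^d$ has volume greater than $1/2$, so it contains a point outside $A_{1/2}$. Separating this point from $A_{1/2}$, we find an open ball $U\subseteq\mathcal X\setminus A_{1/2}$ of radius $r$, with centre $w'$.

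For $x\in U$ we have $\mathbf n_x\cdot(x-w)\ge4r$. With $e=(w'-w)/|w'-w|$, it follows that
$$\mathbf n_x\cdot e\ge\kappa:=3r/\sqrt d\qquad(x\in U). \tag{5}$$
For a non-convex scan, take any ball $U\subseteq\mathcal X$ of radius $r$ and any unit vector $e$.

**Step 2: waves invisible to these half-spaces.** Choose a real Schwartz function $\phi\ne0$ whose Fourier transform vanishes on the double cone $\{\xi:|\xi\cdot e|\ge\kappa|\xi|\}$. This is possible because $d\ge2$, and one function serves for all $e$ after rotation. If $\mathbf n\cdot e\ge\kappa$, the transform vanishes on the line through $\mathbf n$, so the marginal of $\phi$ in that direction is zero. Thus $\phi$ integrates to zero over every half-space with normal $\mathbf n$.

For small $\varepsilon$, let $w_1,\dots,w_n$ be the points of $b\varepsilon\mathbb Z^d$ within $r/2$ of the centre of $U$, and put $\phi_i(x)=\phi((x-w_i)/\varepsilon)$. Take the constant $b$ so large that, in each row of the Gram matrix of the $\phi_i$, the absolute off-diagonal entries sum to at most half the diagonal entry. Then
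$$n\asymp\varepsilon^{-d},\qquad\int_{\mathbb R^d}\Big(\sum a_i\phi_i\Big)^2\asymp\varepsilon^d|a|^2. \tag{6}$$

Let $\rho_\varepsilon(u)$ be the probability density on $\mathbb R^d$ proportional to $(1+|u|/\varepsilon)^{-d-2}$. The rapid decay of $\phi$ and $\nabla\phi$ gives
$$\sum_i|\phi_i|\lesssim1,\qquad\sum_i|\nabla\phi_i|\lesssim\varepsilon^{-1},\qquad\int_{\mathbb R^d\setminus U}\sum_i|\phi_i|\lesssim\varepsilon^{d+1}, \tag{7}$$
$$\sum_i|\phi_i(x)||\phi_i(y)|\lesssim\varepsilon^d\rho_\varepsilon(x-y). \tag{8}$$

**Step 3: the increments of the shifts.** Put $\gamma_i(t)=\int_{A_t}\phi_i$. For real numbers, $(u-v)^2\le2\big|u|u|-v|v|\big|$. Since $\gamma_i$ is Lipschitz, this gives
$$(\gamma_i(t)-\gamma_i(s))^2\le4\int_s^t|\gamma_i|\,|d\gamma_i|.$$
The measure $|d\gamma_i|$ is dominated by the image of $|\phi_i|\,dx$ under $\tau$. So Proposition 5 applies with
$$V(t)=4\int_{A_t}\sum_i|\phi_i(x)|\,|\gamma_i(\tau(x))|\,dx.$$
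For every scan, $|\gamma_i|\lesssim\varepsilon^d$, and hence $V(1)\lesssim\varepsilon^d$.

**Step 4: the effect of convexity.** For a convex scan, measure the gap between the set and its supporting half-space by
$$\Delta(x)=\int_{H_x\setminus A_{\tau(x)}}\rho_\varepsilon(x-y)\,dy=\frac12-\int_{\mathcal X}\rho_\varepsilon(x-y)\mathbb 1_{\{\tau(y)\le\tau(x)\}}\,dy.$$
This is defined and non-negative for almost all $x\in\mathcal X$. Ties $\tau(x)=\tau(y)$ have measure zero, and $\rho_\varepsilon$ is even. Exchanging $x$ and $y$ therefore yields
$$\int_{\mathcal X}\Delta\,dx=\frac12-\frac12\iint_{\mathcal X^2}\rho_\varepsilon(x-y)\,dx\,dy=\frac12\int\rho_\varepsilon(u)\,|\mathcal X\setminus(\mathcal X+u)|\,du\lesssim\varepsilon. \tag{9}$$
The average gap is thus the same for all convex scans.

For $x\in U$, (5) and Step 2 give $\int_{H_x}\phi_i=0$, so that
$$\gamma_i(\tau(x))=-\int_{H_x\setminus A_{\tau(x)}}\phi_i.$$
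By (8), the integrand in $V$ is $\lesssim\varepsilon^d\Delta(x)$ on $U$. Using (9) on $U$ and (7) outside it, we obtain $V(1)\lesssim\varepsilon^{d+1}$.

**Step 5: the alternative.** Let $f=\sum a_i\phi_i$, restricted to $\mathcal X$. The requirement $f/C\in\mathcal H$ imposes at most $p$ linear constraints on $a$. Choose $a$ in this subspace by Proposition 5. By (6) and (7),
$$\|f\|_2\asymp1,\quad\|f\|_\infty\lesssim1,\quad\|\nabla f\|_\infty\lesssim\varepsilon^{-1},\quad D_{\mathcal A}(f)\lesssim\sqrt{\varepsilon^dV(1)}.$$
The last bound is of order $\varepsilon^d$ in general and $\varepsilon^{d+1/2}$ for convex scans. Take $h=(f/C)/\|f/C\|_2$, with $\varepsilon$ a sufficiently large constant multiple of $1/L$. ∎

## 5. Optimal convex scans via Hadamard matrices

### 5.1. On the construction of the scan

A paraboloid stays convex when it is raised by about $\varepsilon^2$ over a patch of width $\varepsilon$. The added piece has volume of order $\varepsilon^{d+1}$, so it reveals little on its own. However, a cell of height $\varepsilon$ contains about $1/\varepsilon$ such pieces, and pieces from different cells can be added together. We combine them as objects are combined in the weighing designs of Hotelling (1944).

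Write $x=(y,x_d)$ with $y\in[0,1]^{d-1}$, and call $\zeta=x_d+|y|^2\in[0,d]$ the *height* of $x$. The map $x\mapsto(y,\zeta)$ preserves volume and is bi-Lipschitz on bounded sets. Let $\Omega$ be the image of $\mathcal X$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]^{d-1}$, whose integer translates sum to one. For $\varepsilon=2^{-j}$, put $\chi_i(y)=\chi(y/\varepsilon-i)$, $i\in\mathbb Z^{d-1}$. There is a power of two $\Lambda=\Lambda(d)\ge2$ such that the Hessian of $\sum b_i\chi_i$ has norm at most $\Lambda\varepsilon^{-2}$ whenever all $b_i\in[0,1]$. With $\delta=\varepsilon^2/\Lambda$, all the sets
$$\Big\{x\in\mathcal X:\ x_d+|y|^2\le\zeta+\delta\sum_ib_i\chi_i(y)\Big\} \tag{10}$$
are therefore convex.

A *sweep* of $[\zeta,\zeta+\delta]$ takes all the $b_i$ in (10) from 0 to 1 in finitely many *stages*. In each stage, one set of coefficients moves continuously from 0 to 1 while the others stay fixed.

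A *layer* is a dyadic interval $I\subseteq[0,d]$ of length $\varepsilon$. Its *boxes* are those sets $Q_i=\varepsilon(i+[-1,1]^{d-1})\times I$ that lie in $\Omega$. There are at most $\varepsilon^{1-d}$ of them.

Let $N\le1/\varepsilon$ be a power of two. Let $H$ be a Hadamard matrix of order $N$, so that its entries are $\pm1$ and $|Hu|=\sqrt N|u|$. Split the boxes of a layer into at most $\varepsilon^{1-d}/N$ groups of size at most $N$. Within each group, assign distinct columns of $H$ to the boxes, and write $H_{li}$ for the $l$-th entry of the column assigned to $Q_i$.

**Definition 3.** A scan *codes* the layer $I$ at order $N$ if it performs $N$ sweeps of non-overlapping intervals $[\zeta_l,\zeta_l+\delta]\subseteq I$ as follows. In sweep $l$, the groups are treated in turn. For each group, one stage raises the coefficients with $H_{li}=1$, and the next raises those with $H_{li}=-1$. A last stage raises all the coefficients that remain.

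Any finite or countable collection of non-overlapping sweeps extends to a convex scan: at all other heights use the sets $\{x\in\mathcal X:x_d+|y|^2\le\zeta\}$, and index the resulting family by volume.

**Proposition 7.** *Let $\varepsilon$ be small enough, depending on $d$. Let $E\subseteq\mathcal X$ consist of the points whose heights lie in layers that the scan does not code at order $N$. Then, for every $f$ in the Sobolev space $H^1(\mathcal X)$,*
$$\|f\|_2^2\lesssim\frac{D_{\mathcal A}(f)^2}{N\varepsilon^{2d+2}}+\varepsilon^2\|\nabla f\|_2^2+\int_Ef^2. \tag{11}$$

*Proof.* By density we may take $f$ smooth. Write $D=D_{\mathcal A}(f)$, and let $F(y,\zeta)$ be $f$ in the new coordinates. Fix a coded layer $I$, with left endpoint $\zeta_0$, and one of its groups. For the boxes in this group and $\zeta\in I$, put
$$u_i(\zeta)=\varepsilon^{1-d}\int\chi_i(y)F(y,\zeta)\,dy,\qquad v_i(\zeta)=\varepsilon^{1-d}\int\chi_i(y)|\partial_\zeta F(y,\zeta)|\,dy.$$
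Then $|u_i'|\le v_i$. Pad $u$ and $v$ with zeros to obtain vectors in $\mathbb R^N$.

Consider a stage of sweep $l$ that raises a subset $J$ of the group. Above $y$, it adds an interval of length $\delta\sum_{i\in J}\chi_i(y)$ contained in $[\zeta_l,\zeta_l+\delta]$. Hence the integral of $f$ over the added region differs from $\delta\varepsilon^{d-1}\sum_{J}u_i(\zeta_l)$ by at most
$$\delta\varepsilon^{d-1}\sum_{J}\int_{\zeta_l}^{\zeta_l+\delta}v_i.$$
The added region is a difference of two sets of the scan, so this integral of $f$ is at most $2D$ in absolute value. Subtracting the two stages of the group gives
$$|(Hu(\zeta_l))_l|\le\frac{4\Lambda D}{\varepsilon^{d+1}}+\sqrt N\int_{\zeta_l}^{\zeta_l+\delta}|v|\,d\zeta. \tag{12}$$

These $N$ readings are taken at different heights. To bring them to a common height, write
$$(Hu(\zeta_0))_l=(Hu(\zeta_l))_l-\int_{\zeta_0}^{\zeta_l}(Hu')_l\,d\zeta.$$
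By Minkowski's inequality, the integrals on the right form a vector of norm at most $\int_I|Hu'|\le\sqrt N\int_I|v|$. The last terms in (12) obey the same bound, since the sweeps do not overlap. Taking Euclidean norms over $l$ and dividing by $\sqrt N$, we find
$$|u(\zeta_0)|\le\frac{4\Lambda D}{\varepsilon^{d+1}}+2\int_I|v|\,d\zeta. \tag{13}$$

By the inequalities of Cauchy–Schwarz and Jensen,
$$\Big(\int_I|v|\Big)^2\le\varepsilon^{2-d}\sum_i\int_{Q_i}|\nabla F|^2.$$
On a box rescaled to unit size, $F\mapsto u_i(\zeta_0)$ is a bounded linear functional on $H^1$ that reproduces constants. Poincaré's inequality therefore gives
$$\int_{Q_i}F^2\lesssim\varepsilon^du_i(\zeta_0)^2+\varepsilon^2\int_{Q_i}|\nabla F|^2.$$
Combining these bounds with (13), we obtain for the whole group
$$\sum_i\int_{Q_i}F^2\lesssim\varepsilon^{-d-2}D^2+\varepsilon^2\sum_i\int_{Q_i}|\nabla F|^2.$$
There are at most $d\varepsilon^{-d}/N$ groups in all, and the boxes have bounded overlap. Summing over the groups produces the first two terms of (11).

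The boxes of the coded layers cover $\mathcal X\setminus E$, except for a strip of width $O(\varepsilon)$ along $\partial\mathcal X$. On each coordinate line, $\sup f^2\le\int f^2+2\int|ff'|$. The strip thus contributes at most a constant times $\varepsilon(\|f\|_2^2+\|f\|_2\|\nabla f\|_2)$. For small $\varepsilon$, this is at most $\frac12\|f\|_2^2+O(\varepsilon^2)\|\nabla f\|_2^2$, and the first term is absorbed on the left. ∎

### 5.2. The price of convexity

We can now prove the main result.

**Proposition 8.** *For every $d\ge2$ and all large $L$,*
$$\inf_{\mathcal A}R_{\mathcal A}(L)\asymp L^{2d},\qquad\inf_{\mathcal A\ \mathrm{convex}}R_{\mathcal A}(L)\asymp L^{2d+1}.$$
*In both cases the order is attained by an adequate scan.*

*Proof.* The lower bounds follow from (2) and Proposition 6. For the upper bounds, note that $f=Ch$ satisfies $\|f\|_2\asymp1$ and $\|\nabla f\|_2\lesssim L$ whenever $h\in\mathcal H_L$.

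First let $A_t$ be the image of $[0,t]$ under Hilbert's curve. Up to a null set, each dyadic cube is a difference $A_t\setminus A_s$. Hence this scan is adequate, and the integral of $f$ over any dyadic cube is at most $2D_{\mathcal A}(f)$ in absolute value. Poincaré's inequality on the cubes of side $\varepsilon$ gives
$$\|f\|_2\lesssim\varepsilon^{-d}D_{\mathcal A}(f)+\varepsilon\|\nabla f\|_2.$$
Taking $\varepsilon\asymp1/L$ with a small constant yields $D_{\mathcal A}(f)\gtrsim L^{-d}$.

For the convex case, choose $\varepsilon$ in the same way and code every layer at order $N=1/\varepsilon$. The sweeps fit because $N\delta\le\varepsilon$. Now $E$ is empty, and (11) gives
$$D_{\mathcal A}(f)\gtrsim\varepsilon^{d+1/2}\asymp L^{-d-1/2}.$$
Finally,
$$|D_{\mathcal A}(f)-D_{\mathcal A'}(f)|\le\|f\|_2\sup_t|A_t\triangle A_t'|^{1/2}.$$
By Proposition 4, some nearby adequate convex scan therefore satisfies the same bound with half the constant. Apply (2). ∎

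### 5.3. One convex scan for all resolutions

The convex scan in Proposition 8 depends on $L$. For bounded alternatives, a single scan is optimal at every resolution up to a logarithmic factor.

**Proposition 9.** *For every $M$ there is a convex scan such that, for all large $L$,*
$$D_{\mathcal A}(Ch)\gtrsim\frac{L^{-d-1/2}}{\log L}\qquad\text{for all }h\in\mathcal H_L\text{ with }\|h\|_\infty\le M.$$
*Its cost against these alternatives is $O(L^{2d+1}\log^2L)$. If $M\ge M_0$, every convex scan has cost $\gtrsim L^{2d+1}$ against them.*

*Proof.* For $j\ge j_0\ge4$, let $\varepsilon_j=2^{-j}$ and $\delta_j=\varepsilon_j^2/\Lambda$. Let $N_j$ be the largest power of two not exceeding $2^j/j^2$.

We place sweeps for $j=j_0,j_0+1,\dots$ in turn, always on dyadic intervals. Call a layer of length $\varepsilon_j$ *free* if sweeps of earlier levels occupy at most half of it. A free layer contains at least $\varepsilon_j/(2\delta_j)\ge N_j$ unoccupied dyadic intervals of length $\delta_j$. Use $N_j$ of them to code the layer.

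The total length of all the sweeps is at most
$$\sum_{j\ge j_0}d\,2^jN_j\delta_j\lesssim1/j_0.$$
At each level, the layers that are not free have at most twice this total length. So the set $E$ in (11) has volume $O(1/j_0)$, and for $f=Ch$,
$$1\lesssim j^2\varepsilon_j^{-2d-1}D_{\mathcal A}(f)^2+\varepsilon_j^2L^2+M^2/j_0.$$
Fix $j_0$ so large that the last term is absorbed on the left. For large $L$, choose $j$ with $\varepsilon_j\asymp1/L$ so that the middle term is absorbed too. This proves the bound on $D_{\mathcal A}$.

The proof of (2) applies unchanged to the bounded class. Together with Proposition 6, it gives the statements on cost. ∎

## 6. Summary of the main results and final remarks

In two or more dimensions, partial sums along one scanning family give a goodness-of-fit test exactly when the entry time identifies almost every point (Proposition 2). The usual families fail this requirement (Proposition 3), although most convex families meet it (Proposition 4). Requiring convexity multiplies the necessary sample size by a factor of order $L$, whatever the dimension (Proposition 8).

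The proofs explain the exponent. At scale $\varepsilon$, a convex boundary departs from its tangent plane, on average, in a fraction of order $\varepsilon$ of the surrounding volume. Reading these departures one at a time, which is the case $N=1$ of (11), guarantees only the cost $L^{2d+2}$. The weighing design recovers one factor of $L$, and Proposition 6 shows that no convex scan recovers more.

These results concern the Kolmogorov–Smirnov functional of the limit (1), with the sample size tending to infinity before the resolution does. They do not restrict tests that use a multiparameter class of sets, such as all hyperrectangles at once. Moreover, the scan of Proposition 9 is tuned to a bound on $h$ and is not claimed to be adequate. We leave open whether one adequate convex scan can attain the order $L^{2d+1}$ for all $L$ simultaneously.
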